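# Short Proofs for the Identification of Partial Parity and Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uehara, Tsuchida, and Wegener studied how many membership queries are needed to find the essential variables of a Boolean function of known type. Their two most involved proofs show that the information theoretic bound is tight up to a constant factor for parity functions and for majority functions. We give short, self-contained proofs of both results. For parity, one minimality argument replaces all probabilistic estimates. For majority, one loop replaces separate algorithms for three parameter ranges. With little extra work we determine the complexity for parity up to two queries and extend the majority result to every threshold.

**Key words:** Attribute-efficient learning, membership queries, parity functions, threshold functions.

## 1 Introduction

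In Angluin's model of exact learning [1], a learner may ask for the values of an unknown function at inputs of its choice. Following Littlestone [7], one looks for bounds in terms of the number of variables on which the function depends. Uehara, Tsuchida, and Wegener [9] considered disjunction, parity, and threshold gates with $n$ inputs, some unknown subset of which has been fixed to zero. The remaining inputs are called essential.

Their paper does not single out one theorem. We take its main result to be the two asymptotically optimal upper bounds which do not follow from binary search alone, and we prove both at full strength.

- A parity function with $k\le n/2$ essential variables can be identified deterministically with $O(k\log\frac nk)$ queries [9, Theorem 9].
- A majority function with $d$ nonessential variables can be identified deterministically with $O(d\log\frac nd)$ queries [9, Theorem 18].

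The original proof for parity combines binary search with phases of random sets of growing size. Hofmeister [6] used codes to obtain a nonadaptive strategy within a factor 2 of the optimum. The simplest earlier proof we know is the first moment argument with uniformly random queries, which Reiher [8] attributes to Gerbner and Patkós. Reiher also gives an algebraic construction which is optimal up to an additive constant for fixed $k$.

Our proof takes a shortest list of queries that works and observes that it could be shortened if it were longer than $2\log\binom nk$. This device is borrowed from Green and Ruzsa [3, Proposition 6.1], and it is related to the greedy proof of the Gilbert–Varshamov bound. It needs neither probability nor coding theory. The first moment proof is already very short, however, so the gain over that proof is small.

The larger simplification concerns majority. Threshold queries have also been studied by Hegedüs and Indyk [5] and, as threshold group testing, by Damaschke [2]. We know no proof of the majority bound other than the original one. That proof divides the variables into three parts, constructs families of dummy sets, and simulates a strategy for disjunctions. It uses different algorithms for $d=\Theta(n)$, for $d=\Omega(\sqrt{n/\log n})$, and for $d=O(n^{1-\varepsilon})$. We show instead that $5d$ queries suffice to discard a constant fraction of the undecided variables, until only $O(d)$ are left. The three parts, the simulation, and the parameter ranges all disappear.

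Section 2 fixes the notation and states the main theorem. Sections 3 and 4 each begin with the proof of one of its parts and end with a strengthening which that proof does not use.

## 2 Preliminaries and basic lower bounds

Let $[n]=\{1,\ldots,n\}$. Logarithms have base 2. An unknown set $S\subseteq[n]$ contains the $k$ *essential* elements, and the other $d=n-k$ elements are *nonessential*. A query is a set $A\subseteq[n]$. Its *weight* is $w(A)=|A\cap S|$.

For the class $\mathsf{PAR}(k)$ the answer to $A$ is $w(A)\bmod 2$. For the class $\mathsf{THR}_t(k)$ the answer is 1 iff $w(A)\ge t$. A query with answer 1 is a *winner*. The learner knows $n$, $k$, and $t$, and has *identified* the function when only one member of the class agrees with all answers. All strategies are deterministic, and we count queries in the worst case.

**Theorem 1** (Uehara, Tsuchida, and Wegener [9])

(i) For $1\le k\le n/2$, the class $\mathsf{PAR}(k)$ can be identified with $O(k\log\frac nk)$ queries.

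(ii) For $1\le d\le n$, the class $\mathsf{THR}_{n/2}(n-d)$ can be identified with $O(d\log\frac nd)$ queries.

A class of $N$ functions requires $\lceil\log N\rceil$ queries, since every answer is one bit. Different sets $S$ give different parity functions. They also give different threshold functions if $1\le t\le k$, because $S$ is then the union of the minimal winners. Hence $\log\binom nk=\log\binom nd$ is a lower bound for these classes. By the standard inequalities

$$\left(\frac nr\right)^r\le\binom nr\le\left(\frac{en}r\right)^r\qquad(1\le r\le n),\tag{1}$$

part (i) is asymptotically optimal, and so is part (ii) for $d\le n/2$. Table 1 lists the bounds proved below.

| Classes | Conditions | Lower bounds | Upper bounds |
|---|---|---|---|
| $\mathsf{PAR}(k)$ | nonadaptive | $\lceil\log\binom nk\rceil$ | $2\log\binom nk$ |
| $\mathsf{PAR}(k)$ | adaptive | $\lceil\log\binom nk\rceil$ | $\lceil\log\binom nk\rceil+2$ |
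| $\mathsf{THR}_{n/2}(k)$ | $1\le d\le n/2$ | $d\log\frac nd$ | $O(d\log\frac nd)$ |
| $\mathsf{THR}_t(k)$ | $1\le d\le n/2$, $1\le t\le k$ | $\Omega(d\log\frac nd+\frac n\tau)$ | $O(d\log\frac nd+\frac n\tau)$ |

Table 1: The bounds, with $d=n-k$ and $\tau=\min\{t,k-t+1\}$

## 3 Parity functions

We represent sets by their characteristic vectors in $\mathbb F_2^n$. Let $X$ be the set of the $\binom nk$ possible targets. If the target is $x$ and we ask the rows of a matrix $H$, the answers form the vector $Hx$. So we need a matrix with few rows which is injective on $X$. The identity matrix shows that injective matrices exist.

**Proof of Theorem 1(i).** Choose a linear map $H:\mathbb F_2^n\to\mathbb F_2^m$ which is injective on $X$, with $m$ as small as possible. Every $v\in\mathbb F_2^m$ equals $Hx-Hy$ for some $x,y\in X$. For otherwise $v\ne0$, and $H$ followed by the quotient map onto $\mathbb F_2^m/\{0,v\}\cong\mathbb F_2^{m-1}$ would still be injective on $X$. Hence $2^m\le|X|^2$, and by (1)

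$$m\le2\log\binom nk\le2k\log\frac{en}k=O\left(k\log\frac nk\right).\qquad∎$$

The condition $k\le n/2$ is used only in the last step. The bound $2\log\binom nk$ holds for every $k$, and the queries can be fixed in advance.

Adaptive queries remove the factor 2. We use the familiar rule of splitting the candidates as evenly as possible, together with a standard second moment identity. We know no reference for the resulting bound.

**Theorem 2** Every class of $N\ge1$ parity functions can be identified with $\lceil\log N\rceil+2$ queries. In particular, $\lceil\log\binom nk\rceil+2$ queries suffice for $\mathsf{PAR}(k)$.

**Proof.** Let $Y$ be the set of targets consistent with the answers so far, and suppose that $M=|Y|\ge2$. For a query $a\in\mathbb F_2^n$ put $D(a)=\sum_{x\in Y}(-1)^{a\cdot x}$. The average of $(-1)^{a\cdot(x+y)}$ over all $a$ is 1 if $x=y$ and 0 otherwise. So the average of $D(a)^2$ is $M$.

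Since $D(0)^2=M^2>M$, some query satisfies $|D(a)|<\sqrt M$. We ask this query. The number $M'$ of remaining candidates satisfies

$$M'\le\frac{M+|D(a)|}2<\frac{M+\sqrt M}2.\tag{2}$$

Thus $\sqrt{M'}<(\sqrt M+\frac12)/\sqrt2$. With $c=(1+\sqrt2)/2$ this reads

$$\sqrt{M'}-c<\frac{\sqrt M-c}{\sqrt2}.$$

Unless we finish earlier, $\lceil\log N\rceil$ queries therefore leave fewer than $(c+1)^2<5$ candidates. By (2), the next query leaves at most two, and one more leaves a single candidate. ∎

**Remark.** Like Theorem 9 of [9], these results concern only the number of queries. We do not claim that the queries can be found in polynomial time.

## 4 Threshold functions

Let $t$ be an integer with $1\le t\le k$, and let $d\ge1$. Call a set *pure* if all its elements are essential.

One query decides whether a block of size $b$ is pure, provided that we can pad it with a disjoint set of weight exactly $t-b$. As in the second algorithm for Theorem 18 of [9], we look for the padding in a chain of $d+1$ sets. That algorithm uses binary search on the chain and tries all blocks at each step. We use a single pointer which never moves back, as in the well-known saddleback search (see [4]).

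**Lemma 3** Let $2d$ disjoint blocks of size $b$ be given, where $1\le b\le t$, and suppose that at least $t+d$ elements lie outside the blocks. Then $5d$ queries suffice to determine which blocks are pure.

**Proof.** Choose sets $P_0\subset P_1\subset\cdots\subset P_d$ outside the blocks with $|P_j|=t-b+j$. We have $w(P_0)\le t-b\le w(P_d)$, and the weight grows by at most 1 in each step. So the least index $p$ with $w(P_p)\ge t-b$ satisfies $w(P_p)=t-b$. A block $B$ is pure iff $P_p\cup B$ is a winner. Hence $2d$ queries suffice once $p$ is known.

To find $p$, set $j=d$ and do the following for each block $B$ in turn:

> While $j>0$ and $P_{j-1}\cup B$ is a winner, decrease $j$ by 1.

A winner implies $w(P_{j-1})\ge t-b$, so $j$ never falls below $p$. At least $d$ of the blocks are pure, and a pure block brings $j$ down to $p$. Thus $j=p$ at the end. This search asks at most $d$ winners in total and at most one other query per block, that is, at most $3d$ queries. ∎

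**Proof of Theorem 1(ii).** Let $t=\lceil n/2\rceil$. If $d>n/2$, the function is the constant 0 and no query is needed. So let $d\le n/2$, which implies $t\le k$. We maintain a set $U$ containing all nonessential elements, starting with $U=[n]$.

As long as $|U|\ge8d$, choose $2d$ disjoint blocks of size $b=\lfloor|U|/(8d)\rfloor$ in $U$, find the pure ones, and remove them from $U$. Lemma 3 applies, because $1\le b\le t$, the blocks cover at most $n/4$ elements, and $n\ge8d$ gives $t+d\le3n/4$. At least $d$ blocks are pure, so such a round removes at least $db\ge|U|/16$ elements. Hence there are $O(\log\frac nd)$ rounds, each with at most $5d$ queries.

Fewer than $8d$ elements remain in $U$. We test them one at a time, by the method used for Theorem 12 of [9]. Ask $[t],[t+1],\ldots$ until the first winner $[s]$ appears, which takes at most $d+1$ queries. Then $s$ is essential and $w([s])=t$. An element $i<s$ is essential iff $[s]-\{i\}$ is not a winner. An element $i>s$ is essential iff $[s-1]\cup\{i\}$ is a winner. This last step costs at most $9d$ queries, so the total is $O(d\log\frac nd)$. ∎

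The authors of [9] ask how the complexity of $\mathsf{THR}_t(k)$ depends on $t$ when $k>n/2$. They settle the cases $t=1$, $t=n/2$, and $k=n-1$, and leave other thresholds to the reader. Capping the block size at $t$ gives the answer up to a constant factor in all cases. The symmetry and the adversary in the next proof come from their Proposition 16 and Theorem 17.

**Theorem 4** Let $1\le d\le n/2$, $k=n-d$, and $1\le t\le k$. The number of queries needed to identify $\mathsf{THR}_t(k)$ is

$$\Theta\left(d\log\frac nd+\frac n{\min\{t,\,k-t+1\}}\right).$$

**Proof.** We have $w(A)\ge t$ iff $w([n]-A)<k-t+1$. Complementing queries and answers therefore exchanges the thresholds $t$ and $k-t+1$. So we may assume that $t\le(k+1)/2\le n/2$.

For the upper bound, run the preceding algorithm with $b=\min\{t,\lfloor|U|/(8d)\rfloor\}$. Lemma 3 applies as before, and the last step is unchanged. A round with $b<t$ removes at least $|U|/16$ elements, so there are $O(\log\frac nd)$ such rounds. A round with $b=t$ removes at least $dt$ elements. There are at most $n/(dt)$ of these rounds, and together they cost at most $5n/t$ queries.

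The lower bound $d\log\frac nd$ was shown in Section 2. For the other term, consider only the $k+1$ targets $S=[k+1]-\{i\}$ with $i\in[k+1]$. A query $A$ with $|A\cap[k+1]|\ne t$ has the same answer for all of them. An adversary answers every other query by 1, which excludes at most $t$ targets. After fewer than $k/t$ queries at least two targets remain. Hence $k/t\ge n/(2t)$ queries are necessary. The larger of the two lower bounds is at least half their sum. ∎

**Remark.** The algorithms of this section are explicit and run in time polynomial in $n$.
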